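# Necessary and sufficient conditions for the small parameter limit in partially observed risk-sensitive control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discrete-time, finite-horizon, partially observed risk-sensitive control problems with compact control set, bounded continuous costs, and exponentially tight state transitions that obey a large deviation principle continuously in state and control. We characterize the observation kernels for which the optimal cost of every such problem has a small noise limit. The condition is that the weighted overlaps of finitely many observation laws have exponential rates which are stable under small perturbations of the states. The limit is then the value of a deterministic game. The observations need no density and no large deviation principle, and when they do have a rate function the limit game can differ from the one it defines. For observations with positive bounded densities and a finite continuous rate function, we also find the exact condition under which the locally uniform convergence theorem of Albertini and Dai Pra holds for all such problems.

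## 1 Introduction

The link between exponential cost criteria and deterministic games was found for linear quadratic models [8, 16]. For nonlinear models it appears in a limit in which the noise vanishes and the risk aversion grows at the same rate. Completely observed diffusions were treated in [7, 9]; see [4] for recent work on path-dependent equations with Gaussian noise.

Under partial observation the limit is harder, since what the controller learns from the output also depends on the noise. James, Baras and Elliott [10] obtained it for discrete-time systems with additive Gaussian noise. Albertini and Dai Pra [1] extended it to metric state spaces and to noise satisfying a large deviation principle, and, with Prior [2], to an ergodic criterion. The main theorem of [1] is the most general finite-horizon result known to us. It requires the output to have a finite continuous rate function and a positive density $q^\epsilon$, with $\epsilon\log q^\epsilon$ equicontinuous and suitably bounded. These hypotheses carry large deviations through Bayes' formula.

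Here we determine exactly what is needed from the output. The state and the output are generated by kernels
$$X_{n+1}\sim P_n^\epsilon(\cdot\,;X_n,u_n),\qquad Y_n\sim Q^\epsilon(\cdot\,;X_n),\tag{1.1}$$
and a controller who sees only the outputs minimizes
$$J^\epsilon(\mathbf u)=\epsilon\log E\exp\Big[\epsilon^{-1}\Big(\sum_{n=0}^{N-1}g_n(X_n,u_n)+g_N(X_N)\Big)\Big].\tag{1.2}$$
The control set is compact, the costs are bounded and continuous, and the $P_n^\epsilon$ satisfy a large deviation hypothesis implied by that of [1]. The *sensor* $Q^\epsilon$ is any family of kernels into a countably generated measurable space. The relevant quantities are the overlaps
$$\epsilon\log\int\min_{1\le i\le p}\big[e^{a_i/\epsilon}Q^\epsilon(dy;x_i)\big].\tag{1.3}$$
Letting $\epsilon\to0$, and allowing vanishing perturbations of the $x_i$, gives a lower exponent $\underline\Lambda$ and an upper exponent $\overline\Lambda$.

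We prove that the optimal cost converges for all such dynamics and costs if and only if $\underline\Lambda=\overline\Lambda$ (Theorems 1 and 2). In that case the limit is the upper value of a game with cost
$$\sup_{x,s}\Big[\sum_{n=0}^{N-1}\big(g_n(x_n,u_n)-H_n^P(x_{n+1};x_n,u_n)-H(s_{n+1};x_{n+1})\big)+g_N(x_N)\Big].\tag{1.4}$$
Here $H_n^P$ is the rate function of $P_n^\epsilon$, the controller sees the signals $s_n$, and $H$ is built from the overlaps alone. If $Q^\epsilon$ satisfies the same large deviation hypothesis as the dynamics, the game defined by its rate function always gives an upper bound, but this bound can be strict.

For sensors with positive bounded densities and a finite continuous rate function, Theorem 3 shows that the full conclusion of [1] holds for all problems if and only if the scaled log-likelihood ratios converge locally uniformly to the differences of the rate function and satisfy a one-sided bound. This contains the main theorem of [1]. As an application of Theorem 2, let the output be the state plus an empirical mean of i.i.d. vectors having an exponential moment and a finite Cramér transform. Then the optimal cost converges for all problems exactly when some convolution power of the law of these vectors is nonsingular (Proposition 4.6).

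Several static results are related. Puhalskii and Spokoiny [13] developed a large deviation analogue of Le Cam's theory, in which a large deviation principle for a sequence of experiments determines the asymptotic minimax risks of one-stage decisions. We share their view of an observation as an experiment, but allow controlled dynamics and prove a converse. Up to normalization, the integral in (1.3) is the least error probability in naming a false hypothesis; Mishra, Nussbaum and Wilde [11] computed its exponent for i.i.d. samples and fixed weights. Our converse uses this decision problem. Van Zuijlen [15] characterized large deviations of weakly continuous conditional laws for a given sequence of joint laws, a question close to that of Theorem 3. Theorems 1 and 2 do not require the conditional laws to satisfy such a principle.

Section 2 introduces the overlap exponents, and Section 3 carries large deviation bounds through one time step. The main results and examples are in Section 4. Section 5 treats the average cost under a mixing condition, and two technical proofs are left to the Appendix.

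## 2 Preliminary notions

Let $\mathcal X$ and $\Theta$ be metric spaces with their Borel $\sigma$-fields, and let $B(x,r)$ denote the open ball. The parameter $\epsilon$ ranges over a set $\mathcal E\subset(0,1]$ with infimum $0$. A sequence of measures $\sigma_j$ always comes with a sequence $\epsilon_j\to0$ in $\mathcal E$.

Let $\mathcal I$ be the set of functions $I:\mathcal X\to(-\infty,\infty]$ that are bounded below and have relatively compact level sets $\{I\le L\}$. For such $I$ the set $\{I<\infty\}$ is separable. We write $\iota_x$ for the function equal to $0$ at $x$ and to $\infty$ elsewhere.

**Definition 2.1** Let $\sigma_j$ be finite measures on $\mathcal X$ and let $I\in\mathcal I$.

i) The sequence satisfies the *lower bound* with $I$ if $\liminf_j\epsilon_j\log\sigma_j(B(x,r))\ge-I(x)$ for all $x$ and $r>0$.

ii) It satisfies the *upper bound* with $I$ if $\lim_{r\downarrow0}\limsup_j\epsilon_j\log\sigma_j(B(x,r))\le-I(x)$ for all $x$, and it is exponentially tight: for each $L$ there is a compact $C$ with $\limsup_j\epsilon_j\log\sigma_j(C^c)\le-L$.

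If both hold, the sequence *has rate* $I$.

For bounded continuous $g$, the two bounds give respectively the two halves of Varadhan's lemma [5]:
$$\liminf_j\epsilon_j\log\int e^{g/\epsilon_j}d\sigma_j\ge\sup(g-I),\qquad \limsup_j\epsilon_j\log\int e^{g/\epsilon_j}d\sigma_j\le\sup(g-I).\tag{2.1}$$
The first follows by restricting to a small ball, the second by covering a large compact set with finitely many small balls.

The next lemma is a form of Puhalskii's compactness theorem [12].

**Lemma 2.2** *If $\sigma_j$ satisfies the upper bound with $I$, some subsequence has a rate $I'\ge I$.*

*Proof.* Let $D$ be countable and dense in $\{I<\infty\}$. Pass to a subsequence along which $\epsilon_j\log\sigma_j(B)$ converges in $[-\infty,\infty]$ for every ball $B$ with center in $D$ and rational radius. Put $I'(x)=-\lim_{r\downarrow0}\limsup_j\epsilon_j\log\sigma_j(B(x,r))$. Then $I'\ge I$, and the upper bound holds with $I'$. If $I'(x)<\infty$ and $r>0$, one of the chosen balls satisfies $x\in B\subset B(x,r)$. Its limit is at least $-I'(x)$, which gives the lower bound. ∎

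The following notion is that of Dinwoodie and Zabell [6], with tightness added.

**Definition 2.3** Probability kernels $P^\epsilon(dx;\theta)$ from $\Theta$ to $\mathcal X$ are *exponentially continuous* with rate function $H(x;\theta)\ge0$ if:

i) $H(\cdot\,;\theta)$ has compact level sets, and $P^{\epsilon_j}(\cdot\,;\theta_j)$ has rate $H(\cdot\,;\theta)$ whenever $\epsilon_j\to0$ and $\theta_j\to\theta$;

ii) for every compact $K\subset\Theta$ and every $L$ there is a compact $C$ with $\limsup_{\epsilon\to0}\sup_{\theta\in K}\epsilon\log P^\epsilon(C^c;\theta)\le-L$.

In this case $\min H(\cdot\,;\theta)=0$, and $H\ge L$ on $C^c\times K$ by the lower bound. Moreover
$$\lim_{\rho\downarrow0}\liminf_{\epsilon\to0}\inf_{\theta'\in B(\theta,\rho)}\epsilon\log P^\epsilon(B(x,r);\theta')\ge-H(x;\theta)\quad(r>0),\tag{2.2}$$
$$\lim_{r\downarrow0}\limsup_{\epsilon\to0}\sup_{\theta'\in B(\theta,r)}\epsilon\log P^\epsilon(B(x,r);\theta')\le-H(x;\theta),\tag{2.3}$$
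since a failure of either would produce sequences $\epsilon_j\to0$, $\theta_j\to\theta$ violating i).

We turn to the observations. A *sensor* is a family of probability kernels $Q^\epsilon(dy;x)$ from $\mathcal X$ to a countably generated measurable space $\mathcal Y$. We write $\mu Q^\epsilon=\int Q^\epsilon(\cdot\,;x)\mu(dx)$. When a sensor is called exponentially continuous, $\mathcal Y$ is understood to be a separable metric space.

For finitely many finite measures $m_x$ on $\mathcal Y$, let $\bigwedge_xm_x$ be the largest measure below all of them. Its density with respect to $\sum_x m_x$ is the minimum of their densities. Hence its mass is
$$\Big\|\bigwedge_xm_x\Big\|=\min\Big\{\sum_xm_x(E_x):(E_x)\text{ a measurable partition of }\mathcal Y\Big\}.\tag{2.4}$$

Let $F\subset\mathcal X$ be finite and nonempty, and let $a\in\mathbb R^F$. Denote by $\mathcal N_r(F)$ the set of families $\mu=(\mu_x)_{x\in F}$ in which $\mu_x$ is a probability measure carried by a compact subset of $B(x,r)$. Put
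$$O^\epsilon(\mu,a)=\epsilon\log\Big\|\bigwedge_{x\in F}e^{a_x/\epsilon}\mu_xQ^\epsilon\Big\|.$$

**Definition 2.4** The *overlap exponents* of the sensor are
$$\underline\Lambda(F,a)=\lim_{r\downarrow0}\liminf_{\epsilon\to0}\ \inf_{\xi_x\in B(x,r)}O^\epsilon\big((\delta_{\xi_x})_{x\in F},a\big),$$
$$\overline\Lambda(F,a)=\lim_{r\downarrow0}\limsup_{\epsilon\to0}\ \sup_{\mu\in\mathcal N_r(F)}O^\epsilon(\mu,a).$$
The sensor is *regular* if $\underline\Lambda(F,a)=\overline\Lambda(F,a)$ for all $F$ and $a$. The value $-\infty$ is allowed.

Clearly $\underline\Lambda\le\overline\Lambda$. Each exponent is the limit of $O^{\epsilon_j}(\mu^j,a)$ for suitable $\epsilon_j\to0$ and $\mu^j\in\mathcal N_{1/j}(F)$.

**Definition 2.5** A *deterministic sensor* is a function $H:S\times\mathcal X\to[0,\infty]$, with $S$ a Hausdorff space, such that each $H(\cdot\,;x)$ has compact level sets and minimum $0$. Its overlap exponent is
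$$\Lambda_H(F,a)=\sup_{s\in S}\min_{x\in F}\,[a_x-H(s;x)].$$
We call $H$ a *limit sensor* of $Q^\epsilon$ if $\underline\Lambda=\overline\Lambda=\Lambda_H$.

**Lemma 2.6** *Each of $\underline\Lambda$ and $\overline\Lambda$ is the overlap exponent of a deterministic sensor. In particular, every regular sensor has a limit sensor.*

*Proof.* Let $\Lambda$ be either exponent. From the corresponding properties of $O^\epsilon$,
$$\Lambda(\{x\},a)=a_x,\qquad \Lambda(F',a')\ge\Lambda(F,a)+\min_{x\in F'}(a'_x-a_x)\quad\text{for }F'\subset F.\tag{2.5}$$
Let $S$ be the set of $s\in[0,\infty]^{\mathcal X}$ such that $\min_{x\in F}[a_x-s(x)]\le\Lambda(F,a)$ for all $F$ and $a$. It is closed in the product topology, hence compact. Put $H(s;x)=s(x)$, so that $\Lambda_H\le\Lambda$.

Suppose $c=\Lambda(F,a)>-\infty$. Define $s=a-c$ on $F$ and $s=\infty$ elsewhere. By (2.5), $s\ge0$ and $s\in S$. Thus $\Lambda_H(F,a)\ge c$. The case $F=\{x\}$ also gives $\min H(\cdot\,;x)=0$. ∎

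**Lemma 2.7** *If the sensor is exponentially continuous with rate function $H^Q$, then $\overline\Lambda\le\Lambda_{H^Q}$.*

*Proof.* Take $\epsilon_j\to0$ and $\mu^j\in\mathcal N_{1/j}(F)$. The compact carriers of all the $\mu_x^j$, together with $F$, form a compact set. By (2.3) and Definition 2.3 ii), $\mu_x^jQ^{\epsilon_j}$ satisfies the upper bound with $H^Q(\cdot\,;x)$. Therefore $\bigwedge_xe^{a_x/\epsilon_j}\mu^j_xQ^{\epsilon_j}$ satisfies the upper bound with $\max_x[H^Q(\cdot\,;x)-a_x]$. Now apply (2.1) with $g=0$. ∎

## 3 Propagation of large deviation bounds

A time step consists of a prediction followed by an observation. The prediction is handled by a variant of the large deviation principle for mixtures [6, 3]; compare [1, Proposition 3.4].

Let $U$ be a compact metric space and let $g:\mathcal X\times U\to\mathbb R$ be bounded and continuous. Let $P^\epsilon(dx';x,u)$ be exponentially continuous with rate function $H^P$. Define
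$$T^{\epsilon,u}\sigma=\int e^{g(x,u)/\epsilon}P^\epsilon(\cdot\,;x,u)\,\sigma(dx),\qquad T^uI(x')=\inf_x\,[I(x)-g(x,u)+H^P(x';x,u)].\tag{3.1}$$

**Proposition 3.1** (Prediction) *The map $T^u$ sends $\mathcal I$ into itself. If $u_j\to u$ and $\sigma_j$ satisfies the lower (upper) bound with $I$, then $\tau_j=T^{\epsilon_j,u_j}\sigma_j$ satisfies the lower (upper) bound with $T^uI$.*

*Proof.* The function $T^uI$ is bounded below. If $T^uI(x')\le L$, then $I(x)+H^P(x';x,u)\le L+\|g\|_\infty+1$ for some $x$. This confines $x$ to a compact set and bounds $H^P(x';x,u)$. By the remark after Definition 2.3, it confines $x'$ to a compact set.

For the lower bound, note that
$$\tau_j(B(x',r))\ge\sigma_j(B(x,\rho))\inf_{\xi\in B(x,\rho)}e^{g(\xi,u_j)/\epsilon_j}P^{\epsilon_j}(B(x',r);\xi,u_j).$$
Let $j\to\infty$ and then $\rho\downarrow0$, use (2.2), and optimize over $x$.

For the upper bound, exponential tightness follows from (2.1) and
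$$\tau_j(\mathcal X\setminus C')\le e^{\|g\|_\infty/\epsilon_j}\Big[\sigma_j(C^c)+\sigma_j(\mathcal X)\sup_{C\times U}P^{\epsilon_j}(\mathcal X\setminus C';\cdot)\Big].$$
Fix $x'$ and a real $c<T^uI(x')$. By (2.3), for every $x$ there is $r_x>0$ such that
$$\limsup_j\epsilon_j\log\int_{B(x,r_x)}e^{g(\xi,u_j)/\epsilon_j}P^{\epsilon_j}(B(x',r_x);\xi,u_j)\,\sigma_j(d\xi)\le-c.$$
Choose a compact $C$ with $\limsup_j\epsilon_j\log\sigma_j(C^c)\le-c-\|g\|_\infty$, and cover it by finitely many balls $B(x,r_x)$. If $r$ is the least of their radii, then $\limsup_j\epsilon_j\log\tau_j(B(x',r))\le-c$. ∎

For the observation step we follow the cost of the best response to the output. For each $\epsilon$ let $\mathcal D^\epsilon$ be a nonempty family of measurable functions $\Phi:\mathcal X\to[e^{-b/\epsilon},e^{b/\epsilon}]$, with $b$ fixed, and put
$$R^\epsilon(\sigma)=\epsilon\log\inf_{\Phi\in\mathcal D^\epsilon}\int\Phi\,d\sigma.$$
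A *rule* is a family $(\Phi_y)_{y\in\mathcal Y}$ in $\mathcal D^\epsilon$ such that $\Phi_y(x)$ is jointly measurable. Its *cost* under a finite measure $\tau$ is
$$\epsilon\log\iint\Phi_y(x)\,Q^\epsilon(dy;x)\,\tau(dx).$$
Fix a countable algebra $\mathcal A$ generating the $\sigma$-field of $\mathcal Y$. A rule is *simple* if it takes finitely many values, each on a set of $\mathcal A$. Below, $R:\mathcal I\to[-\infty,\infty)$ is any function and $H$ is a deterministic sensor.

**Proposition 3.2** (Observation, lower bound) *Assume that $\underline\Lambda\ge\Lambda_H$, and that $\liminf_jR^{\epsilon_j}(\sigma_j)\ge R(I)$ whenever $\sigma_j$ satisfies the lower bound with some $I\in\mathcal I$. Let $\tau_j$ satisfy the lower bound with $I$, and let $c_j$ be the cost of an arbitrary rule under $\tau_j$. Then*
$$\liminf_jc_j\ge\sup_{s\in S}R\big(I+H(s;\cdot)\big).$$

*Proof.* Fix $s$, put $I'=I+H(s;\cdot)$, and let $c<R(I')$ be real. Then $I'\not\equiv\infty$, since otherwise the zero measures would give $R(I')=-\infty$.

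We claim that there are a finite nonempty $F\subset\{I'<\infty\}$ and $r_0>0$ such that
$$\sum_{x\in F}e^{-I'(x)/\epsilon}\Phi(\xi_x)\ge e^{c/\epsilon}\quad\text{for all }\epsilon<r_0,\ \Phi\in\mathcal D^\epsilon,\ \xi_x\in B(x,r_0).\tag{3.2}$$
By separability, choose increasing finite sets $F_k\subset\{I'<\infty\}$ such that the points $(x,I'(x))$, $x\in\bigcup_kF_k$, are dense in the graph of $I'$ over $\{I'<\infty\}$. If (3.2) fails for every pair $(F_k,1/k)$, we obtain $\epsilon'_k<1/k$ and measures
$$\sigma_k=\sum_{x\in F_k}e^{-I'(x)/\epsilon'_k}\delta_{\xi_x^k},\qquad d(\xi^k_x,x)<1/k,$$
with $R^{\epsilon'_k}(\sigma_k)<c$. By the density of the chosen points, $\sigma_k$ satisfies the lower bound with $I'$. This contradicts $c<R(I')$ and proves the claim.

Put $a_x=H(s;x)$ for $x\in F$, so that $\underline\Lambda(F,a)\ge\Lambda_H(F,a)\ge0$. Given $\delta>0$, choose $r\le r_0$ so that the balls $B(x,r)$, $x\in F$, are disjoint and the measure
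$$m=\bigwedge_{x\in F}e^{a_x/\epsilon}Q^\epsilon(\cdot\,;\xi_x)$$
has mass at least $e^{-\delta/\epsilon}$ for all small $\epsilon$ and all $\xi_x\in B(x,r)$. For any rule, let $f(\xi)=\int\Phi_y(\xi)Q^\epsilon(dy;\xi)$. By (3.2),
$$\sum_{x\in F}e^{-I(x)/\epsilon}f(\xi_x)\ge\int\sum_{x\in F}e^{-I'(x)/\epsilon}\Phi_y(\xi_x)\,m(dy)\ge e^{(c-\delta)/\epsilon}.$$
We may take the infimum over each $\xi_x$ separately. For large $j$ we have $\tau_j(B(x,r))\ge e^{-(I(x)+\delta)/\epsilon_j}$ for all $x\in F$, and hence
$$e^{c_j/\epsilon_j}\ge\sum_{x\in F}\tau_j(B(x,r))\inf_{B(x,r)}f\ge e^{(c-2\delta)/\epsilon_j}.$$
Let $\delta\downarrow0$ and $c\uparrow R(I')$. ∎

**Proposition 3.3** (Observation, upper bound) *Assume that $\overline\Lambda\le\Lambda_H$, that each $\mathcal D^\epsilon$ is countable, and that $\limsup_jR^{\epsilon_j}(\sigma_j)\le R(I)$ whenever $\sigma_j$ satisfies the upper bound with some $I\in\mathcal I$. Let $\tau_j$ satisfy the upper bound with $I$, and let $c_j$ be the infimum of the costs of simple rules under $\tau_j$. Then*
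$$\limsup_jc_j\le\sup_{s\in S}R\big(I+H(s;\cdot)\big).$$

*Proof.* Passing to a subsequence, we may assume that $c_j\to c>-\infty$. We shall select one conditional measure that accounts for the whole cost on the exponential scale, and then identify its rate.

*Step 1: discretization.* Choose increasing nonempty compact sets $C_l$ with $\limsup_j\epsilon_j\log\tau_j(C_l^c)<-l$. Partition $C_l$ into finitely many Borel *cells* of diameter less than $1/l$, in such a way that $C_1,\dots,C_l$ are unions of cells. Let $m_l$ be the number of cells. Pass to a subsequence of $(\epsilon_j,\tau_j)$ and relabel it, keeping the sets $C_l$ and their partitions fixed, so that
$$\tau_j(C_j^c)\le e^{-j/\epsilon_j},\qquad \epsilon_jm_j\log(j^2+1)\to0.\tag{3.3}$$
At index $j$ we use the cells of $C_j$.

Since $c>-\infty$, we have $\tau_j(C_j)>0$ for large $j$. As $C_j$ is compact and metric, there is a disintegration
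$$1_{C_j}(x)\,\tau_j(dx)\,Q^{\epsilon_j}(dy;x)=\lambda_j(dy)\,\pi_j(dx;y),$$
where each $\pi_j(\cdot\,;y)$ is a probability measure on $C_j$. The function $w_j(y)=\inf_{\Phi\in\mathcal D^{\epsilon_j}}\int\Phi\,d\pi_j(\cdot\,;y)$ is positive and measurable.

Enumerate $\mathcal D^{\epsilon_j}$ and select, for each $y$, the first $\Phi$ whose integral is at most $2w_j(y)$. This rule agrees with a simple rule outside a set of arbitrarily small $\tau_jQ^{\epsilon_j}$-measure. Since $\Phi\le e^{b/\epsilon_j}$, it follows that
$$e^{c_j/\epsilon_j}\le2\int w_j\,d\lambda_j+e^{(b-j)/\epsilon_j}.\tag{3.4}$$

*Step 2: choice of one output.* Classify the outputs $y$ by the list of integers
$$\min\big\{j^2,\lfloor-j\epsilon_j\log\pi_j(A;y)\rfloor\big\},\qquad A\text{ a cell}.$$
There are at most $(j^2+1)^{m_j}$ classes. Let $E_j$ be a class maximizing $\int_{E_j}w_j\,d\lambda_j$. Pick $y_j\in E_j$ at which $w_j$ is at least its $\lambda_j$-average over $E_j$, and put
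$$\sigma_j=\lambda_j(E_j)\,\pi_j(\cdot\,;y_j),\qquad\kappa_j=\lambda_j(\cdot\cap E_j)/\lambda_j(E_j).$$
Then $\int w_j\,d\lambda_j\le(j^2+1)^{m_j}\exp[R^{\epsilon_j}(\sigma_j)/\epsilon_j]$. By (3.3) and (3.4),
$$c\le\liminf_jR^{\epsilon_j}(\sigma_j).\tag{3.5}$$

Call a cell $A$ *heavy* if $\pi_j(A;y_j)>e^{-j/\epsilon_j}$. For such a cell, $\pi_j(A;y)\ge e^{-1/(j\epsilon_j)}\pi_j(A;y_j)$ for all $y\in E_j$. Hence, as measures on $\mathcal Y$,
$$(1_A\tau_j)Q^{\epsilon_j}\ge e^{-1/(j\epsilon_j)}\,\sigma_j(A)\,\kappa_j.\tag{3.6}$$
The remaining cells have total $\sigma_j$-mass at most $\eta_j=m_je^{-j/\epsilon_j}\tau_j(\mathcal X)$, and $\epsilon_j\log\eta_j\to-\infty$.

*Step 3: a rate for $\sigma_j$.* Taking total masses in (3.6) and summing over cells gives, for $j\ge l$,
$$\sigma_j(C_l^c)\le e^{1/(j\epsilon_j)}\tau_j(C_l^c)+\eta_j,\qquad\sigma_j(B(x,r))\le e^{1/(j\epsilon_j)}\tau_j(B(x,r+1/j))+\eta_j.$$
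So $\sigma_j$ satisfies the upper bound with $I$. By Lemma 2.2, along a further subsequence it has a rate $I'\ge I$. We work along this subsequence.

*Step 4: identification.* Let $F\subset\{I'<\infty\}$ be finite and nonempty, put $a_x=I'(x)-I(x)$, and fix $\delta>0$. For every sufficiently small $r$ and all large $j$,
$$\tau_j(B(x,r))\le e^{(\delta-I(x))/\epsilon_j},\qquad x\in F.$$
Apply the lower bound for $\sigma_j$ to $B(x,r/2)$. Since $\epsilon_j\log m_j\to0$ and $\epsilon_j\log\eta_j\to-\infty$, for large $j$ there is a heavy cell $A_x$ meeting this ball with
$$\sigma_j(A_x)\ge e^{-(I'(x)+\delta)/\epsilon_j}.$$
Once $1/j<r/2$, the closure of $A_x$ is a compact subset of $B(x,r)$. Also $\tau_j(A_x)>0$ by (3.6). Thus the measures $\mu_x=1_{A_x}\tau_j/\tau_j(A_x)$ form an element of $\mathcal N_r(F)$, and (3.6) yields
$$e^{a_x/\epsilon_j}\mu_xQ^{\epsilon_j}\ge e^{-(2\delta+1/j)/\epsilon_j}\kappa_j,\qquad x\in F.$$
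The probability measure $\kappa_j$ does not depend on $x$. Therefore $\overline\Lambda(F,a)\ge-2\delta$. As $\delta$ is arbitrary, $\Lambda_H(F,a)\ge0$.

It follows that the compact sets
$$\{s:H(s;x)\le I'(x)-I(x)+\delta\},\qquad I'(x)<\infty,\ \delta>0,$$
have the finite intersection property. A common point $s$ satisfies $I'\ge I+H(s;\cdot)$; if $I'\equiv\infty$, any $s$ does. Hence $\sigma_j$ satisfies the upper bound with $I+H(s;\cdot)$, and (3.5) gives $c\le R(I+H(s;\cdot))$. ∎

## 4 The small parameter limit for general sensors

### 4.1 The model

The state space is $\mathcal X$, and $X_0=x_0$ is fixed. Given the past, $X_{n+1}$ has law $P_n^\epsilon(\cdot\,;X_n,u_n)$. Given the past and $X_{n+1}$, the output $Y_{n+1}$ has law $Q_{n+1}^\epsilon(\cdot\,;X_{n+1})$, where $Q_1^\epsilon,\dots,Q_N^\epsilon$ are sensors. A control is admissible if $u_n$ is a measurable function of $Y_1,\dots,Y_n$ with values in $U$. We denote by $J_*^\epsilon$ the infimum of (1.2) over admissible controls.

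**ASSUMPTION P**

1. $U$ is a compact metric space.
2. Each $P_n^\epsilon$ is exponentially continuous on $\Theta=\mathcal X\times U$, with rate function $H_n^P$.
3. The costs $g_0,\dots,g_N$ are bounded and continuous.

### 4.2 Information measure and dynamic programming

A control *from time $n$* is a sequence $\mathbf u=(u_n,\dots,u_{N-1})$ in which $u_k$ is a measurable function of $y_{n+1},\dots,y_k$. In particular $u_n$ is a constant. Fixing $y_{n+1}=y$ gives a control $\mathbf u[y]$ from time $n+1$. The expected exponential cost from state $x$ is given by $\Phi_N^\epsilon=e^{g_N/\epsilon}$ and
$$\Phi_n^{\epsilon,\mathbf u}(x)=e^{g_n(x,u_n)/\epsilon}\iint\Phi_{n+1}^{\epsilon,\mathbf u[y]}(x')\,Q^\epsilon_{n+1}(dy;x')\,P_n^\epsilon(dx';x,u_n).\tag{4.1}$$
The integrand is jointly measurable by Fubini's theorem.

As is customary for partially observed problems [14], we write the value as an infimum of linear functionals. For a finite measure $\sigma$, the *information measure*, set
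$$W_n^\epsilon(\sigma)=\epsilon\log\inf_{\mathbf u}\int\Phi_n^{\epsilon,\mathbf u}\,d\sigma.\tag{4.2}$$
Then $J_*^\epsilon=W_0^\epsilon(\delta_{x_0})$.

Let $T_n^{\epsilon,u}$ and $T_n^u$ be the maps (3.1) built from $g_n$ and $P_n^\epsilon$. Given deterministic sensors $H_1,\dots,H_N$, define on $\mathcal I$
$$W_N(I)=\sup(g_N-I),\qquad W_n(I)=\inf_{u\in U}\sup_sW_{n+1}\big(T_n^uI+H_{n+1}(s;\cdot)\big).\tag{4.3}$$
Put $J_*^H=W_0(\iota_{x_0})$. Section 4.5 identifies this number as the upper value of a game.

### 4.3 Small parameter limit

Let $\underline\Lambda_n$ and $\overline\Lambda_n$ be the overlap exponents of $Q_n^\epsilon$.

**Theorem 1** *Let Assumption P hold, and let $0\le n\le N$ and $I\in\mathcal I$.*

*(a) If $\underline\Lambda_k\ge\Lambda_{H_k}$ for all $k$, then $\liminf_jW_n^{\epsilon_j}(\sigma_j)\ge W_n(I)$ whenever $\sigma_j$ satisfies the lower bound with $I$.*

*(b) If $\overline\Lambda_k\le\Lambda_{H_k}$ for all $k$, then $\limsup_jW_n^{\epsilon_j}(\sigma_j)\le W_n(I)$ whenever $\sigma_j$ satisfies the upper bound with $I$.*

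*In particular, if the sensors are regular and the $H_k$ are limit sensors, then $W_n^{\epsilon_j}(\sigma_j)\to W_n(I)$ whenever $\sigma_j$ has rate $I$, and $J_*^\epsilon\to J_*^H$.*

For the converse, fix $\mathcal X$ and one sensor $Q^\epsilon$. A *problem* for this sensor is a choice of $N$, $x_0$, $U$, transition kernels and costs satisfying Assumption P, with $Q_n^\epsilon=Q^\epsilon$ for all $n$. Likewise we take $H_n=H$ for all $n$.

**Theorem 2** *Let $Q^\epsilon$ be any sensor and $H$ any deterministic sensor.*

*(a) $\liminf_{\epsilon\to0}J_*^\epsilon\ge J_*^H$ for every problem if and only if $\underline\Lambda\ge\Lambda_H$.*

*(b) $\limsup_{\epsilon\to0}J_*^\epsilon\le J_*^H$ for every problem if and only if $\overline\Lambda\le\Lambda_H$.*

*(c) $\lim_{\epsilon\to0}J_*^\epsilon$ exists for every problem if and only if $Q^\epsilon$ is regular. It equals $J_*^H$ for every problem if and only if $H$ is a limit sensor.*

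*Proof of Theorem 1.* We use backward induction. For $n=N$ both statements are (2.1). By (4.1), $\epsilon\log\int\Phi_n^{\epsilon,\mathbf u}d\sigma$ is the cost of the rule $y\mapsto\Phi_{n+1}^{\epsilon,\mathbf u[y]}$ under $T_n^{\epsilon,u_n}\sigma$. All these functions lie between $e^{-b/\epsilon}$ and $e^{b/\epsilon}$, where $b=\sum_k\|g_k\|_\infty$.

(a) Choose $\mathbf u^j$ within $1/j$ of optimal for $W_n^{\epsilon_j}(\sigma_j)$. Pass to a subsequence that realizes the lower limit and along which $u_n^j\to u$. By Proposition 3.1, $T_n^{\epsilon_j,u_n^j}\sigma_j$ satisfies the lower bound with $T_n^uI$. Apply Proposition 3.2 with $R^\epsilon=W_{n+1}^\epsilon$ and $R=W_{n+1}$. The lower limit is then at least
$$\sup_sW_{n+1}\big(T_n^uI+H_{n+1}(s;\cdot)\big)\ge W_n(I).$$

(b) Fix a countable dense set $U_0\subset U$. Call the empty control at time $N$ simple. Call a control from time $n$ simple if $u_n\in U_0$ and $y\mapsto\mathbf u[y]$ takes finitely many values, all simple, each on a set of $\mathcal A$. There are countably many simple controls. Let $\widehat W_n^\epsilon\ge W_n^\epsilon$ be the value (4.2) restricted to them. We prove the statement for $\widehat W_n^\epsilon$.

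Given $u\in U$, take $u_j\in U_0$ with $u_j\to u$. By Proposition 3.1, $T_n^{\epsilon_j,u_j}\sigma_j$ satisfies the upper bound with $T_n^uI$. Let $\mathcal D^\epsilon$ consist of the functions $\Phi_{n+1}^{\epsilon,\mathbf v}$ with $\mathbf v$ simple. A simple rule, preceded by $u_j$, comes from a simple control from time $n$. Proposition 3.3, with $R^\epsilon=\widehat W_{n+1}^\epsilon$ and $R=W_{n+1}$, therefore gives
$$\limsup_j\widehat W_n^{\epsilon_j}(\sigma_j)\le\sup_sW_{n+1}\big(T_n^uI+H_{n+1}(s;\cdot)\big).$$
Take the infimum over $u$. ∎

*Proof of Theorem 2.* Sufficiency follows from Theorem 1 and Lemma 2.6. For necessity, fix $F$ and $a$. Adding a constant to $a$ shifts all the exponents equally, so assume $\max_x a_x=0$.

Choose a strictly decreasing sequence $\epsilon_j\to0$ and $\mu^j\in\mathcal N_{1/j}(F)$ such that $O^{\epsilon_j}(\mu^j,a)$ tends to $\underline\Lambda(F,a)$ along odd $j$ and to $\overline\Lambda(F,a)$ along even $j$. Put $\mu^\epsilon=\mu^j$ if $\epsilon=\epsilon_j$, and $\mu_x^\epsilon=\delta_x$ for the other values of $\epsilon$.

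Consider the problem with $N=2$, $U=F$ and
$$P_0^\epsilon(\cdot\,;x',u)=Z_\epsilon^{-1}\sum_{x\in F}e^{a_x/\epsilon}\mu_x^\epsilon,\qquad P_1^\epsilon(\cdot\,;x',u)=\delta_{x'},$$
where $Z_\epsilon\in[1,|F|]$ normalizes. Both kernels are exponentially continuous. Indeed, the first is carried by a fixed compact set and has rate function $-a$ on $F$ and $\infty$ elsewhere, and the second has rate function $\iota_{x'}$.

Fix $M>0$ and let $g_0=g_2=0$. Let $g_1(\cdot,u)$ be bounded and continuous, equal to $0$ near $u$ and to $-M$ near the other points of $F$. The controller is thus rewarded for naming a point of $F$ near which the state is *not*. By (2.4), for small $\epsilon$,
$$e^{J_*^\epsilon/\epsilon}=e^{-M/\epsilon}+(1-e^{-M/\epsilon})\,Z_\epsilon^{-1}\,e^{O^\epsilon(\mu^\epsilon,a)/\epsilon}.$$
Hence $\max\{-M,\underline\Lambda(F,a)\}$ and $\max\{-M,\overline\Lambda(F,a)\}$ are both limit points of $J_*^\epsilon$.

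For the game, write $b_x(s)=a_x-H(s;x)$. Since $\min H(\cdot\,;x)=0$, the last signal has no effect, and (4.3) gives
$$J_*^H=\sup_s\min_{u\in F}\max_{x\in F}\,[b_x(s)+g_1(x,u)]=\sup_s\max\Big\{\min_xb_x(s),\ \max_xb_x(s)-M\Big\}.$$
This equals $\max\{\Lambda_H(F,a),-M\}$. Letting $M\to\infty$ proves all the necessity statements. ∎

Combining Theorem 2 with Lemma 2.7 gives the following.

**Corollary 4.1** *Let $Q^\epsilon$ be exponentially continuous with rate function $H^Q$. Then $\limsup_{\epsilon\to0}J_*^\epsilon\le J_*^{H^Q}$ for every problem. Moreover, $J_*^\epsilon\to J_*^{H^Q}$ for every problem if and only if*
$$\underline\Lambda(F,a)\ge\min_{x\in F}\,[a_x-H^Q(y;x)]\qquad\text{for all }F,\ a,\ y.\tag{4.4}$$

Under a continuity condition in the state, regularity is automatic along subsequences. The condition holds for every sensor on a countable discrete state space.

**Corollary 4.2** *Let $\mathcal X$ be separable. Suppose that for all $x$, $\delta>0$ and $L$ there is $r>0$ such that*
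$$Q^\epsilon(E;x')\le e^{\delta/\epsilon}Q^\epsilon(E;x'')+e^{-L/\epsilon}$$
*for all measurable $E$, all $x',x''\in B(x,r)$ and all $\epsilon<r$. Then for every sequence $\epsilon_j\to0$ there are a subsequence and a deterministic sensor $H$ such that $J_*^\epsilon\to J_*^H$ along that subsequence for every problem.*

*Proof.* Let $D\subset\mathcal X$ be countable and dense. Replace $\mathcal E$ by a subsequence along which $O^\epsilon((\delta_x)_{x\in F'},a')$ converges in $[-\infty,\infty)$ for all finite $F'\subset D$ and rational $a'$. Changing $a'$ by at most $t$ changes $O^\epsilon$ by at most $t$, so convergence holds for all real $a'$.

Fix $F$, $a$ with $\max_x a_x=0$, $\delta$ and $L$. For small $r$, (2.4) gives
$$e^{O^\epsilon(\mu,a)/\epsilon}\le e^{(O^\epsilon(\mu',a)+\delta)/\epsilon}+|F|e^{-L/\epsilon}\qquad(\mu,\mu'\in\mathcal N_r(F),\ \epsilon<r).$$
Some element of $\mathcal N_r(F)$ consists of Dirac masses at distinct points of $D$. Let $\omega$ be the limit of its overlap. Using it first as $\mu'$ and then as $\mu$, we get
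$$\overline\Lambda(F,a)\le\max\{\omega+\delta,-L\},\qquad\omega\le\max\{\underline\Lambda(F,a)+\delta,-L\}.$$
Combine these and let $\delta\downarrow0$, $L\to\infty$. The sensor is regular along the subsequence, and Theorem 1 applies. ∎

**Remark 4.3** Necessity in Theorem 2, and in Theorem 3 below, refers to the class of all problems. A particular problem may converge with an irregular sensor.

### 4.4 Convergence in the information vector

In [1] the value is a function of the information vector $z_n=(y_1,\dots,y_n,u_0,\dots,u_{n-1})$. To define it at every $z_n$ we use densities.

**ASSUMPTION D**

1. Each $Q_n^\epsilon$ is exponentially continuous, with a finite continuous rate function $H_n^Q$.
2. $Q_n^\epsilon(dy;x)=q_n^\epsilon(y;x)\alpha^\epsilon(dy)$, where $\alpha^\epsilon$ is $\sigma$-finite and $q_n^\epsilon$ is strictly positive, jointly measurable, and bounded in $x$ for each $\epsilon$ and $y$.

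Given $z_n$, start from $\sigma_0=\delta_{x_0}$ and $I_0=\iota_{x_0}$, and set
$$\sigma_{k+1}=q_{k+1}^\epsilon(y_{k+1};\cdot)\,T_k^{\epsilon,u_k}\sigma_k,\qquad I_{k+1}=T_k^{u_k}I_k+H_{k+1}^Q(y_{k+1};\cdot).\tag{4.5}$$
Let $\sigma_k^0$ and $I_k^0$ be the same objects with all costs set to zero. The number $\inf I_k^0$ is finite, because each $H_k^P(\cdot\,;x,u)$ has a zero and each $H_k^Q$ is finite. Taking $H_k=H_k^Q$ in (4.3), define
$$V_n^\epsilon(z_n)=W_n^\epsilon(\sigma_n)-\epsilon\log\sigma_n^0(\mathcal X),\qquad V_n(z_n)=W_n(I_n)+\inf I_n^0.\tag{4.6}$$

These are the functions of [1, Theorem 1]. Indeed, the information measure used there is $\sigma_n/\sigma_n^0(\mathcal X)$, and the conditional density of the next output is $\sigma_{n+1}^0(\mathcal X)/\sigma_n^0(\mathcal X)$. The normalizations telescope, which turns the value function [1, (4.23)] into $V_n^\epsilon$. Likewise, with $H_n^I=I_n-\inf I_n^0$ and $H_n^O=\inf I_{n+1}^0-\inf I_n^0$, equation (4.3) becomes the recursion [1, (4.37)]:
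$$V_N=\sup_x\,[g_N-H_N^I],\qquad V_n=\inf_{u_n}\sup_{y_{n+1}}\,[V_{n+1}-H_n^O].$$

Fix $x_*\in\mathcal X$. Omitting the time index, put
$$\ell^\epsilon(y,x)=\epsilon\log\frac{q^\epsilon(y;x)}{q^\epsilon(y;x_*)},\qquad\ell(y,x)=H^Q(y;x_*)-H^Q(y;x).$$

**CONDITION R**

1. $\ell^\epsilon\to\ell$ uniformly on the compact subsets of $\mathcal Y\times\mathcal X$.
2. $\limsup_{\epsilon\to0}\sup_{K\times\mathcal X}\ell^\epsilon<\infty$ for every compact $K\subset\mathcal Y$.

**Theorem 3** *If Assumptions P and D hold and every sensor satisfies Condition R, then $V_n^\epsilon\to V_n$ uniformly on compact sets, for $n=0,\dots,N$. Conversely, if a sensor satisfies Assumption D and this convergence holds for every problem, then the sensor satisfies Condition R.*

The next statement, proved in the Appendix, shows that Theorem 3 contains the main theorem of [1]. Example 4.7 shows that the inclusion is strict.

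**Proposition 4.4** *Assumption A of [1] implies Assumptions P and D and Condition R.*

The proof of Theorem 3 uses the following lemma.

**Lemma 4.5** *Under Assumption D and part 1 of Condition R, $H^Q$ is a limit sensor.*

*Proof.* A convergent sequence together with its limit is compact, and $\ell$ is continuous. Hence for all $y$, $x$ and $\delta>0$ there is $r>0$ with
$$|\ell^\epsilon(y',x')-\ell(y,x)|<\delta\qquad\text{for }\epsilon<r,\ y'\in B(y,r),\ x'\in B(x,r).\tag{4.7}$$
Fix $F$, $a$ and $y$, and take $r$ valid for all $x\in F$. For $\xi_x\in B(x,r)$, on the set $B(y,r)$ we have
$$\bigwedge_xe^{a_x/\epsilon}Q^\epsilon(\cdot\,;\xi_x)\ge\exp\Big[\epsilon^{-1}\Big(\min_x\,[a_x+\ell(y,x)]-\delta\Big)\Big]Q^\epsilon(\cdot\,;x_*).$$
The lower bound for $Q^\epsilon(B(y,r);x_*)$ gives (4.4). Lemma 2.7 completes the proof. ∎

*Proof of Theorem 3.* *Sufficiency.* Let $\epsilon_j\to0$ and $z_n^j\to z_n$. Replacing $q^\epsilon$ by $e^{\ell^\epsilon/\epsilon}$ and $H^Q$ by $-\ell$ in (4.5) does not change (4.6), so we make this replacement.

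If $y_j\to y$, multiplication by $e^{\ell^{\epsilon_j}(y_j,\cdot)/\epsilon_j}$ turns a sequence with rate $I$ into one with rate $I-\ell(y,\cdot)$. The bounds on balls follow from (4.7), and exponential tightness from part 2 of Condition R. By Proposition 3.1 and induction, the measures $\sigma_n$ and $\sigma_n^0$ computed at $(\epsilon_j,z_n^j)$ have the rates $I_n$ and $I_n^0$ computed at $z_n$.

Lemma 4.5, Theorem 1 and (2.1) now give $V_n^{\epsilon_j}(z_n^j)\to V_n(z_n)$. Since this holds for all such sequences, $V_n$ is continuous and the convergence is uniform on compact sets.

*Necessity.* Take $N=1$, $U$ a single point, $g_0=0$ and $g_1=g$, and let $X_1$ have law $\tau^\epsilon$. Then
$$V_1^\epsilon(y)=\epsilon\log\frac{\int e^{g(x)/\epsilon}q^\epsilon(y;x)\,\tau^\epsilon(dx)}{\int q^\epsilon(y;x)\,\tau^\epsilon(dx)}.$$

Let $\epsilon_j\to0$ be strictly decreasing, let $y_j\to y$ and $x_j\to x$, and let $x'\ne x$. Choose $\tau^{\epsilon_j}$ proportional to $e^{H^Q(y;x)/\epsilon_j}\delta_{x_j}+e^{H^Q(y;x')/\epsilon_j}\delta_{x'}$. For other values of $\epsilon$ use the same formula with $x$ in place of $x_j$. Assumption P holds, $V_1$ is continuous, and $V_1(y)=\max\{g(x),g(x')\}$. With
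$$D_j=\epsilon_j\log\frac{q^{\epsilon_j}(y_j;x_j)}{q^{\epsilon_j}(y_j;x')}+H^Q(y;x)-H^Q(y;x'),$$
the assumed convergence reads
$$\max\{g(x)+D_j,\ g(x')\}-\max\{D_j,0\}\to\max\{g(x),g(x')\}.$$
The choice $(g(x),g(x'))=(1,0)$ gives $\liminf D_j\ge0$, and the choice $(0,1)$ gives $\limsup D_j\le0$.

If $x\ne x_*$, taking $x'=x_*$ shows that $\ell^{\epsilon_j}(y_j,x_j)\to\ell(y,x)$. If $x=x_*$, the same conclusion follows by comparing both $x_j$ and the constant sequence $x_*$ with a point $x'\ne x_*$. The case of a one-point space is trivial. This proves part 1.

Suppose part 2 fails. Then there are a strictly decreasing sequence $\epsilon_j\to0$, points $y_j$ in a compact set, and points $x_j$ with $\ell^{\epsilon_j}(y_j,x_j)\ge2j$. By part 1, no subsequence of $x_j$ converges. So there is a bounded continuous $g$ with $g(x_*)=0$ and $g(x_j)=1$ for large $j$.

Take $\tau^{\epsilon_j}$ proportional to $\delta_{x_*}+e^{-j/\epsilon_j}\delta_{x_j}$, and $\tau^\epsilon=\delta_{x_*}$ otherwise. This family is exponentially continuous with rate function $\iota_{x_*}$, so $V_1\equiv0$. But $V_1^{\epsilon_j}(y_j)\to1$, a contradiction. ∎

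### 4.5 Interpretation of the limit value function

Consider the game in which an opponent chooses the states $x_1,\dots,x_N$ and the signals $s_1,\dots,s_N$. The controller chooses $u_n$ as an arbitrary function of $s_1,\dots,s_n$, and the cost is (1.4), with $H_{n+1}$ in place of $H$.

For fixed signals and controls, maximizing over the states one at a time gives $W_N(I_N)$, where $I_0=\iota_{x_0}$ and $I_{n+1}=T_n^{u_n}I_n+H_{n+1}(s_{n+1};\cdot)$. The controller may choose a separate continuation for each value of the next signal, so the infimum over continuations commutes with the supremum over that signal. By induction, the upper value of the game is $J_*^H$.

Thus $H(s;x)$ is the price the opponent pays to show the signal $s$ in state $x$. We now examine when the signals can be taken to be the outputs themselves, priced by their rate function. The following dichotomy is proved in the Appendix.

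**Proposition 4.6** *Let $\mathcal X=\mathcal Y=\mathbb R^d$, $\epsilon=1/m$ with $m\in\mathbb N$, and*
$$Y=x+\frac{\zeta_1+\dots+\zeta_m}{m},$$
*where the $\zeta_i$ are i.i.d. with law $\rho$. Assume that $Ee^{t|\zeta_1|}<\infty$ for some $t>0$ and that the Cramér transform $k$ of $\rho$ is finite on $\mathbb R^d$.*

*(a) If some convolution power of $\rho$ has a nonzero absolutely continuous part, then $J_*^\epsilon\to J_*^H$ for every problem, with $H(y;x)=k(y-x)$.*

*(b) Otherwise there is a two-step problem for which $J_*^\epsilon$ has no limit.*

In case (a) the law $\rho$ may have atoms. Then no $\sigma$-finite measure dominates all the $Q^\epsilon(\cdot\,;x)$, so the model lies outside the setting of [1].

**Example 4.7**

1. *Oscillating densities.* Let $\mathbb T=\mathbb R/\mathbb Z$ and let $\beta:\mathcal X\to\mathbb R$ be continuous. Let $\psi\ge0$ be bounded and continuous on $\mathbb T\times\mathcal X$, with $\min_t\psi(t,x)=0$ for each $x$. On $\mathcal Y=\mathbb R$ consider the Lebesgue density
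$$q^\epsilon(y;x)=Z_\epsilon(x)^{-1}e^{-\widetilde H(y,\,y/\epsilon;\,x)/\epsilon},\qquad\widetilde H(y,t;x)=\tfrac12(y-\beta(x))^2+\psi(t,x).$$

   Replacing $Y$ by $(Y,\,Y/\epsilon\bmod1)$ changes no overlap. The pair has density $Z_\epsilon(x)^{-1}e^{-\widetilde H/\epsilon}$ with respect to the image $\alpha^\epsilon$ of Lebesgue measure. For small $\epsilon$, each ball of $\mathbb R\times\mathbb T$ has $\alpha^\epsilon$-measure bounded away from $0$ and $\infty$. Together with the Gaussian tails, this shows that $\epsilon\log Z_\epsilon\to0$ uniformly on compact sets and that the pair is exponentially continuous with rate function $\widetilde H$. By Lemma 4.5, $\widetilde H$ is a limit sensor.

   The rate function of $Y$ itself is $H^Q(y;x)=\frac12(y-\beta(x))^2$, whatever $\psi$ is. In the limit game, however, the controller also sees the phase $t$. If $\psi$ is nonconstant and independent of $x$, the phase carries no information, and Condition R holds although the equicontinuity required in [1] fails.

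2. *Overlaps of every order are needed.* In the preceding example take $\mathcal X=\{1,\dots,p\}$ with $p\ge2$, $\beta=0$, and
$$\psi(t,i)=\min\{1,\ 2(1-p\,d(t,i/p))^+\}.$$
At $t=i/p$ all these functions except the $i$-th vanish, while $\max_i\psi(t,i)=1$ for every $t$. Hence $\Lambda_{\widetilde H}(F,a)=\Lambda_{H^Q}(F,a)$ whenever $|F|<p$, but
$$\Lambda_{\widetilde H}(\mathcal X,0)=-1<0=\Lambda_{H^Q}(\mathcal X,0).$$
Every problem has a limit, and for some problem it is strictly below $J_*^{H^Q}$. So (4.4) cannot be restricted to sets of bounded size, and the equicontinuity hypothesis of [1] cannot simply be deleted.

3. *Observation of a path.* Let $Y_t=\int_0^t\beta(x)(s)\,ds+\sqrt\epsilon B_t$ for $t\in[0,1]$, where $B$ is a Brownian motion and $\beta:\mathcal X\to L^2[0,1]$ is continuous. By Schilder's theorem this sensor is exponentially continuous, with $H^Q(y;x)=\frac12\|\dot y-\beta(x)\|^2$ on the Cameron–Martin space and $\infty$ elsewhere.

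   For $y$ in that space, let $\lambda$ be the law of $y+\sqrt\epsilon B$. Under $\lambda$, the variable $\epsilon\log(dQ^\epsilon(\cdot\,;\xi)/d\lambda)$ is Gaussian with mean $-H^Q(y;\xi)$ and variance $2\epsilon H^Q(y;\xi)$. By Chebyshev's inequality, for small $\epsilon$ and $\xi_x$ near $x$, these variables exceed $-H^Q(y;x)-\delta$ simultaneously for all $x\in F$ with $\lambda$-probability at least $1/2$. Thus (4.4) holds, although the rate function is neither finite nor continuous.

4. *Complete observation.* Let $\mathcal X$ be separable and $Q^\epsilon(\cdot\,;x)=\delta_x$, so that $H^Q(\cdot\,;x)=\iota_x$. The right side of (4.4) is $-\infty$ when $|F|\ge2$, and (4.4) follows from (2.5) when $|F|=1$. The completely observed case, which [1] treats separately, is therefore covered by Theorem 1 under Assumption P.

## 5 The ergodic case

Let $P^\epsilon$, $Q^\epsilon$ and $g$ be independent of time, with no terminal cost. Write $J_N^\epsilon(\mathbf u)$, $J_{*,N}^\epsilon$ and $J_{*,N}^H$ for the quantities with horizon $N$, and let
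$$\gamma^\epsilon=\inf_{\mathbf u}\limsup_{N\to\infty}\frac1NJ_N^\epsilon(\mathbf u).$$
The next result concerns only this optimal average cost, whereas [2] also treats value functions. It allows any regular sensor.

**Theorem 4** *Let Assumption P hold, and let $Q^\epsilon$ be regular with limit sensor $H$. Suppose that for some $M$,*
$$P^\epsilon(\cdot\,;x,u)\le e^{M/\epsilon}P^\epsilon(\cdot\,;x',u)\qquad\text{for all }\epsilon,x,x',u.$$
*Then $\gamma=\lim_NJ_{*,N}^H/N$ exists, and $\gamma^\epsilon\to\gamma$ as $\epsilon\to0$.*

*Proof.* Put $C=M+2\|g\|_\infty$. By (4.1), $\Phi_0^{\epsilon,\mathbf v}(x)\le e^{C/\epsilon}\Phi_0^{\epsilon,\mathbf v}(x')$ for every control $\mathbf v$ with horizon $N\ge1$ and all $x,x'$.

Conditioning successively at the multiples of $N$, we find that every control satisfies $J_{kN}^\epsilon(\mathbf u)\ge k(J_{*,N}^\epsilon-C)$. Likewise, the control that restarts $\mathbf v$ every $N$ steps has cost at most $k(J_N^\epsilon(\mathbf v)+C)$ at time $kN$. One further step changes the cost by at most $\|g\|_\infty$. Hence
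$$\big|\gamma^\epsilon-J_{*,N}^\epsilon/N\big|\le C/N.$$
By Theorem 1, every limit point of $\gamma^\epsilon$ is within $C/N$ of $J_{*,N}^H/N$. Let $N\to\infty$. ∎

## 6 Appendix

### 6.1 Proof of Proposition 4.4

In [1], $U$ is compact and the costs are bounded and continuous. We use the following further parts of Assumption A.

(i) The transition and output kernels satisfy Definition 2.3 ii). Their rate functions have compact level sets, and for bounded continuous $f$,
$$\epsilon\log\int e^{f/\epsilon}dP^\epsilon(\cdot\,;\theta)\to\sup[f-H(\cdot\,;\theta)]$$
uniformly for $\theta$ in compact sets.

(ii) $H^Q$ is finite and continuous. $H^P$ is jointly lower semicontinuous, and if $H^P(x;\theta)<\infty$ and $\theta_j\to\theta$, then $H^P(x_j;\theta_j)\to H^P(x;\theta)$ for some $x_j\to x$.

(iii) The output has a positive, jointly continuous density with respect to a fixed $\sigma$-finite measure $\alpha$ that charges every ball.

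(iv) For compact $K\subset\mathcal Y$, compact $C\subset\mathcal X$ and $\delta>0$, we have $|\epsilon\log q^\epsilon(y;x)-\epsilon\log q^\epsilon(y';x)|<\delta$ for all $x\in C$, all sufficiently close $y,y'\in K$ and all small $\epsilon$.

(v) For such $K$ and $C$, $\epsilon\log q^\epsilon$ is bounded above on $K\times\mathcal X$ and below on $K\times C$, uniformly in $\epsilon$.

By [1, Lemma 3.3], (i) and (ii) imply that $\theta\mapsto\sup[f-H(\cdot\,;\theta)]$ is continuous. So the limit in (i) holds along all sequences $\epsilon_j\to0$, $\theta_j\to\theta$. The test functions $f=-L\min\{1,d(\cdot,x)/r\}$ give the lower bound on $B(x,r)$ as $L\to\infty$. The test functions $f=-L\min\{1,d(\cdot,B(x,r))/r\}$, together with lower semicontinuity, give the upper bound. Thus all the kernels are exponentially continuous.

The compact sets $\{H^Q(\cdot\,;x)\le L\}$ have interiors covering $\mathcal Y$. So $\mathcal Y$ is separable and locally compact, and Assumptions P and D hold.

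Let $\epsilon_j\to0$, $y_j\to y$, $x_j\to x$ and $\delta>0$. By (iv), for small $r$ and large $j$ the function $\epsilon_j\log q^{\epsilon_j}(\cdot\,;x_j)$ oscillates by at most $\delta$ on $B(y,r)$. In particular this ball has finite $\alpha$-measure, which is positive by (iii). Hence
$$\big|\epsilon_j\log q^{\epsilon_j}(y_j;x_j)-\epsilon_j\log Q^{\epsilon_j}(B(y,r);x_j)\big|\le\delta+o(1).$$
Letting $j\to\infty$, then $r\downarrow0$ and $\delta\downarrow0$, we obtain $\epsilon_j\log q^{\epsilon_j}(y_j;x_j)\to-H^Q(y;x)$. This gives part 1 of Condition R, and (v) gives part 2. ∎

### 6.2 Proof of Proposition 4.6

Let $S_m=\zeta_1+\dots+\zeta_m$, let $\nu_m$ be the law of $S_m/m$, and write Leb for Lebesgue measure. By Cramér's theorem [5], the sensor is exponentially continuous with rate function $k(y-x)$. The function $k$ is continuous, being finite and convex.

*Proof of (a).* We show that for all $v$ and $\delta>0$ there is $r>0$ such that, for large $m$,
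$$\nu_m\ge e^{-m(k(v)+\delta)}\,\mathrm{Leb}\quad\text{on }B(v,r).\tag{6.1}$$
Applied at the points $v=y-x$, $x\in F$, this bounds all the measures $Q^\epsilon(\cdot\,;\xi_x)$ from below on a common ball around $y$. That gives (4.4), and Corollary 4.1 concludes.

Some convolution power of $\rho$ dominates a measure with a nonzero bounded density $f$, and $f*f$ is continuous. So there are $p$, $z$, $h>0$ and $c>0$ with $\rho^{*p}\ge c\,\mathrm{Leb}$ on $B(z,2h)$. Let $\omega$ be the volume of a ball of radius $h/2$. If $|t-(l+1)z|<(l+1)h$, then $B(lz,lh)\cap B(t-z,2h)$ contains a ball of radius $h/2$. By induction,
$$\rho^{*pl}\ge c^l\omega^{l-1}\,\mathrm{Leb}\quad\text{on }B(lz,lh),\qquad l\ge1.$$

Fix $0<\eta<1/p$, and put $l=\lfloor\eta m\rfloor$, $m'=m-pl$ and $v_\eta=(v-\eta z)/(1-p\eta)$. Splitting $S_m$ into $m'$ and $pl$ terms, we see that $\nu_m$ dominates the measure with density
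$$t\mapsto m^dc^l\omega^{l-1}\,P\big(|S_{m'}+lz-mt|<lh\big).$$
We have $m'v_\eta+lz-mv=O(1)$. So for large $m$ and all $t\in B(v,\eta h/2)$, the event above contains $\{|S_{m'}/m'-v_\eta|<\eta h/4\}$. By Cramér's lower bound, the density on this ball is at least
$$\exp\big[-m\big(k(v_\eta)+\eta|\log(c\omega)|+o(1)\big)\big].$$
Taking $\eta$ small proves (6.1).

*Proof of (b).* Each $\nu_m$ is carried by a Lebesgue null Borel set $Z_m$. By Fubini's theorem, $\int\nu_m(Z_m-w)\,dw=0$. So there is $w\ne0$ with $\nu_m(Z_m-w)=0$ for all $m$. Then $Q^\epsilon(\cdot\,;0)$ and $Q^\epsilon(\cdot\,;w)$ are mutually singular for every $\epsilon$, and $\underline\Lambda(F,0)=-\infty$ for $F=\{0,w\}$.

On the other hand, for $x\in F$ let $\mu_x$ be uniform on the closed ball with center $x$ and radius $r/2$. On $B(0,r/4)$ the density of $\mu_xQ^\epsilon$ is at least $\nu_m(B(-x,r/4))/\mathrm{Leb}(B(0,r/2))$. Cramér's lower bound gives
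$$\overline\Lambda(F,0)\ge-\max\{k(0),k(-w)\}>-\infty.$$
The sensor is therefore not regular, and the proof of Theorem 2 supplies the required two-step problem. ∎
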